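# Stability of Pure Network Coding in a Slotted ALOHA-based Two-Way Relay Network

Claude

*Autonomous unpublished manuscript*

**Abstract**—A two-way relay that always waits for a coding partner is unstable when its links are ideal. We show that in a half-duplex slotted ALOHA network with independent Bernoulli arrivals, collisions can make such a relay stable. Suppose that both end nodes have arrival rate $\lambda$ and transmission probability $g$, and that the relay transmits whenever it can code. Then the network is stable, with finite mean delay, for $\lambda<g(1-g)/(1+g)$, and transient above this value. The stability survives small changes of all the parameters. For general transmission probabilities, we show that in light traffic the stability region is a cusp around the line of equal rates, and we compute its width to leading order.

## I. INTRODUCTION

In a two-way relay network (TWRN), the relay saves a transmission whenever it sends the XOR of two packets that travel in opposite directions. The extreme policy is *pure network coding*, in which a native (uncoded) packet is never sent.

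This policy is usually dismissed as unstable. Over ideal links, a coded packet removes one packet from each flow. The difference between the two backlogs is then a random walk, which has no steady state even when the arrival rates are equal. Zeng and Chen [2] make this argument for the TWRN, and opportunistic network coding [3], [4] avoids the problem by sending some native packets. The same obstruction is known for assembly-like queues [5] and bipartite matching models [6], where it can be removed by letting items abandon the system; see [7] and its references.

Umehara *et al.* [8] analyzed a coding relay under slotted ALOHA with saturated end nodes. Amerimehr and Ashtiani [9] obtained stability regions for opportunistic coding without collisions between the relay and the end nodes. Mahdavi Javid *et al.* [1] combined collisions with unsaturated end nodes, and gave the relay a transmission probability $q$ for coded packets and separate probabilities $q_1,q_2$ for native packets. Their numerical results indicate that lowering $q_1$ and $q_2$ saves power and enlarges the stability region, at a cost in delay.

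We ask what happens in the model of [1] at $q_1=q_2=0$. Our contributions are as follows.

(1) For $q=1$ and symmetric end nodes, we find the exact stability threshold of pure coding. It equals the upper bound on the throughput of the saturated network with any choice of $q,q_1,q_2$ that keeps the relay stable (Theorem 1).

(2) For general transmission probabilities and light traffic, we determine the boundary of the stability region up to a third-order error. For symmetric end nodes, the mean delay grows like $\lambda^{-2}$ as the arrival rate $\lambda$ tends to zero (Theorem 2).

(3) We show that the effect is invisible under the usual simplifications. Pure coding is never stable if the end nodes are saturated, or if the downlink collisions are replaced by independent erasures.

We know of no earlier proof that pure coding can be stable without dropping packets or controlling the sources.

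Section II describes the network. Section III treats saturated end nodes, and Section IV gives a stability criterion for unsaturated ones. Sections V and VI apply it to balanced traffic and to light traffic. Section VII concludes the paper, and two proofs are given in the appendices.

## II. NETWORK SCENARIO

We use the model of [1] with $q_1=q_2=0$. The state is $(l_1,k_1,k_2,l_2)$. Here $l_i$ is the number of packets at end node $i$, and $k_i$ is the number of packets from that node in virtual buffer $i$ of the relay R. All buffers are unlimited.

In each slot, a nonempty end node $i$ transmits with probability $g_i\in(0,1)$. If both virtual buffers are nonempty, R transmits the XOR of their head-of-line packets with probability $q\in(0,1]$. These decisions are independent, and they have the following outcomes.

1. A packet from an end node reaches R if and only if R and the other end node are silent.
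2. When R transmits, each of the two constituent packets is delivered if and only if its destination is silent. A constituent that is not delivered stays in its buffer.

At the end of the slot, end node $i$ receives $\xi_i$ new packets. The $\xi_i$ are independent Bernoulli variables with means $\lambda_i\in(0,1)$.

The empty state is accessible from every state. We call the network *stable* if this state is positive recurrent, and *transient* if this state is transient. The *drift* of a function is its expected change in one slot, given the current state. We write

$$k=\min(k_1,k_2),\qquad D=k_1-k_2,\qquad Y=(l_1,l_2,k),\qquad |Y|=l_1+l_2+k .$$

## III. ANALYSIS OF THE NETWORK WITH SATURATED END NODES

With saturated end nodes, pure coding is unstable for all $g_1,g_2,q$. Indeed, suppose without loss of generality that $g_1\ge g_2$. The function

$$F=\frac{k_1}{1-g_2}-\frac{k_2}{1-g_1}$$

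has bounded increments and drift $(g_1-g_2)\Pr\{\text{R is silent}\}\ge0$. If the empty state could be reached from $(k_1,k_2)=(1,0)$ in finite mean time, optional stopping would give $F(1,0)\le0$, which is false.

The same argument covers unsaturated end nodes if rule 2 is replaced by independent erasures with fixed delivery probabilities $p_1,p_2$. In that case $(l_1+k_1)/p_1-(l_2+k_2)/p_2$ has constant drift.

The saturated network also provides a benchmark (compare [8]). Let $g_1=g_2=g$, and allow any $q,q_1,q_2$ for which R is stable. If R transmits in a fraction $P$ of the slots, the throughput $S$ in each direction satisfies $S=(1-P)g(1-g)$ and $S\le P(1-g)$. Hence

$$S\le\lambda^*(g):=\frac{g(1-g)}{1+g}. \tag{1}$$

The maximum of $\lambda^*$ is $3-2\sqrt2$, attained at $g=\sqrt2-1$.

## IV. ANALYSIS OF THE NETWORK WITH UNSATURATED END NODES

By rule 2, the imbalance $Z=l_1+k_1-l_2-k_2$ has drift $\lambda_1-\lambda_2-\zeta(Y)$, where

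$$\zeta(Y)=q\,\mathbf 1\{k>0\}\big(g_1\mathbf 1\{l_1>0\}-g_2\mathbf 1\{l_2>0\}\big). \tag{2}$$

Thus a collision between R and end node 1 tends to reduce a surplus of flow 1, while a collision between R and end node 2 tends to increase it. We must decide which kind is more frequent while the surplus lasts.

As long as $D\ge1$, the vector $Y$ moves as a Markov chain $MC_1$ in which virtual buffer 1 is inexhaustible and $k=k_2$. We define $MC_2$ in the same way for $D\le-1$. These are induced chains in the sense of [10]. They resemble the dummy-packet systems of Rao and Ephremides [11], but we use no dominance relation.

We control $Y$ by the following condition.

**Condition (F).** There are $\eta>0$ and finitely many linear forms $W(Y)$ with nonnegative coefficients, together involving all three coordinates, such that each $W$ has drift at most $-\eta$ in every network state where $W>0$.

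Under (F), each $MC_i$ has a unique stationary distribution $\pi_i$ (Appendix A). Put

$$\delta_1=\mathrm E_{\pi_1}\zeta,\qquad \delta_2=-\mathrm E_{\pi_2}\zeta .$$

**Lemma 1.** *Condition (F) holds on an open set of parameters $(\lambda_1,\lambda_2,g_1,g_2,q)$, on which $\delta_1$ and $\delta_2$ are continuous. On this set, if*

$$-\delta_2<\lambda_1-\lambda_2<\delta_1, \tag{3}$$

*then the network is stable and all stationary moments of the queue lengths are finite. If $\lambda_1-\lambda_2>\delta_1$ or $\lambda_1-\lambda_2<-\delta_2$, the network is transient.*

The proof, in Appendix A, is an averaging argument of a familiar type [10], [12]. The main difficulty is the sign of $\delta_i$, since $\pi_i$ is not known explicitly.

## V. STABILITY THRESHOLD FOR BALANCED TRAFFIC

**Theorem 1.** *Let $q=1$, $g_1=g_2=g\in(0,1)$ and $\lambda_1=\lambda_2=\lambda$.*

*(a) If $0<\lambda<\lambda^*(g)$, pure coding is stable and all stationary moments of the queue lengths are finite. The same holds for all $(\lambda_1,\lambda_2,g_1,g_2,q)$ in a neighborhood of $(\lambda,\lambda,g,g,1)$.*

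*(b) If $\lambda>\lambda^*(g)$, the network is transient.*

The key step is the following lemma.

**Lemma 2.** *If $q=1$, $g_1=g_2=g$ and $0<\lambda_1=\lambda_2=\lambda<\lambda^*(g)$, then $\delta_1=\delta_2>0$.*

*Proof of Theorem 1.* (a) We verify (F) with $W_i=l_i+\frac{g}{1+g}k$ for $i=1,2$. If $k>0$, then R transmits and $k$ decreases with probability at least $1-g$. The drift of $W_i$ is therefore at most $\lambda-\lambda^*$.

If $k=0$ and $l_i>0$, node $i$ succeeds with some probability $p\ge g(1-g)$, and the other node succeeds with probability at most $p$. At most one of these two events raises $k$. The drift is therefore at most $\lambda-p+\frac{g}{1+g}p\le\lambda-\lambda^*$. So (F) holds, and Lemmas 1 and 2 give the claim.

(b) Until an end node empties, the network moves like the saturated one, in which we let $l_i$ range over all integers. In that network, $l_i+\frac{g}{1+g}k_i$ has drift exactly $\lambda-\lambda^*$ in every state. Moreover $D$ is a martingale, and $k\le1$ if the relay starts empty. All increments are bounded, so $k_i(t)/t\to0$ and $l_i(t)/t\to\lambda-\lambda^*>0$ almost surely. Hence, from the accessible state $(n,0,0,n)$ with $n$ large, there is a positive probability that neither end node ever empties. ∎

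*Proof of Lemma 2.* Condition (F) was verified above, and $\delta_1=\delta_2$ by symmetry. We work with $\pi=\pi_1$, under which $k\in\{0,1\}$. A success of node 2 sets $k=1$. The relay then transmits in every slot, up to and including the first slot in which node 1 is silent. Write

$$\bar\lambda=1-\lambda,\qquad r=\lambda/\bar\lambda,\qquad s=g(1-g),$$

$$z=\pi(0,0,0),\quad z'=\pi(0,0,1),\quad x_i=\pi\{l_i=0,\,k=1\},\quad U=\pi\{l_1>0,\,l_2>0,\,k=0\}.$$

By (2), $\delta_1=g(x_2-x_1)$. The assumption $\lambda<\lambda^*$ gives $\lambda<g$ and $r<1-g$.

*Step 1: balance equations.* Each end node has $\lambda$ successes per slot. Hence the two events "$k=0$ and only node $i$ is nonempty" have the same probability $w$, and

$$gw+sU=\lambda. \tag{4}$$

The balance equations of the sets $\{l_1=0,k=1\}$ and $\{l_2=0,k=0\}$ are

$$x_1=\bar\lambda gw,\qquad z+w=\bar\lambda\,[\,z+w+z'+(1-g)(x_2-z')\,].$$

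Together they give

$$\bar\lambda(1-g)(x_2-x_1)=\lambda z-g\bar\lambda z'-(\bar\lambda^2s-\lambda)w. \tag{5}$$

*Step 2: a bound on $z'$.* Let

$$\omega=\frac{g-\lambda}{g+\lambda r}\in(0,1),\qquad \nu=\bar\lambda(\bar\lambda+\lambda\omega)=\frac{\bar\lambda g}{g+\lambda r},\qquad \Sigma=\sum_{a\ge1}\omega^a\pi(a,0,0).$$

We apply stationarity to $\omega^{l_1}\mathbf 1\{l_2=0,k=0\}$ and discard the nonnegative contribution of the states $(a,0,1)$ with $a\ge1$. This yields

$$z+\Sigma\ge\nu\,[\,z+z'+(1-g+g/\omega)\Sigma\,].$$

Here $1-g+g/\omega=1+gr/(g-\lambda)$. The inequality $\nu(1-g+g/\omega)\ge1$ reduces to $g\bar\lambda\ge g-\lambda$, which is true. Thus $z\ge\nu(z+z')$, that is, $g\bar\lambda z'\le\lambda(g+r)z$. By (5), it suffices to prove

$$\lambda(1-g-r)\,z>(\bar\lambda^2s-\lambda)\,w. \tag{6}$$

This is immediate if $\lambda\ge\bar\lambda^2s$, so we assume from now on that $\lambda<\bar\lambda^2s$.

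*Step 3: a bound on $z/w$.* Let $d$ be the smaller root of

$$d(1-d)=r(1+r)=\lambda/\bar\lambda^2 ,$$

and put $c=\bar\lambda d$ and $\theta=c/g$. Then

$$d<\min(g,1-g),\qquad d-r=d^2+r^2,\qquad c(1-c)=\lambda(1+c). \tag{7}$$

In Appendix B we prove

$$U\ge\frac{\theta^2}{1+c}. \tag{8}$$

The right side is the value that $U$ would take if the three queues were independent. By (4) and (7), it follows that $w\le\theta(1-\theta)/(1+c)$.

Flow 2 leaves R at rate $\lambda$, so $\pi\{k=1\}=(\lambda-gx_1)/(1-g)$. Substituting this and (4) into $z+2w+U+\pi\{k=1\}=1$ gives

$$z=1-\frac{\lambda}{\lambda^*}+\frac{2g-1+g^2\bar\lambda}{1-g}\,w,\qquad\text{where}\quad 1-\frac{\lambda}{\lambda^*}=\frac{(1-\theta)(1-g-c-gc)}{(1-g)(1+c)}>0 .$$

The bound on $w$ now yields

$$\frac zw\ge\frac{1-\theta}{\theta}-\frac{g^2\lambda}{1-g}=\frac{g-d+gr'}{d},\qquad r':=r-\frac{g\lambda d}{1-g}>0. \tag{9}$$

*Step 4: conclusion.* Put $G=g-d>0$ and $Q=1-g-d>0$. Then $\bar\lambda^2s-\lambda=\bar\lambda^2GQ$. By (9), inequality (6) follows from

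$$(1-d)(Q+d-r)(G+gr')>GQ .$$

Since $1-d=Q+g$ and $(1-d)g\ge G$, the left side is at least

$$(1-d)GQ+(Q+g)(d-r)G+r'GQ=GQ+G\,[\,g(d-r)-(r-r')Q\,].$$

The bracket is positive, because $(r-r')Q<g\lambda d<gd^2<g(d-r)$. ∎

## VI. STABILITY REGION AND DELAY FOR LIGHT TRAFFIC

We now allow arbitrary $g_1,g_2\in(0,1)$ and $q\in(0,1]$. Define

$$\chi=\frac{g_1g_2}{g_1+g_2-2g_1g_2},\qquad C_i=\frac{q\,[\,g_i+(1-g_i)\chi\,]}{g_i+q-2g_iq}>0. \tag{10}$$

In this section $\lambda=\max(\lambda_1,\lambda_2)$, and all constants depend only on $g_1,g_2,q$.

**Theorem 2.** *There are $B,\lambda_0>0$ such that the following hold for $\lambda<\lambda_0$.*

*(a) Pure coding is stable if*

$$-C_2\lambda^2+B\lambda^3<\lambda_1-\lambda_2<C_1\lambda^2-B\lambda^3 .$$

*It is transient if $\lambda_1-\lambda_2>C_1\lambda^2+B\lambda^3$ or $\lambda_1-\lambda_2<-C_2\lambda^2-B\lambda^3$.*

*(b) If $g_1=g_2=g$ and $\lambda_1=\lambda_2=\lambda$, the relay makes $P=\lambda+O(\lambda^2)$ transmissions per slot, and the mean end-to-end delay is*

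$$T=\frac{g+q-2gq}{3gq}\,\frac1{\lambda^2}+O\!\left(\frac1\lambda\right).$$

*Proof.* (a) Without arrivals, $W=2l_1+2l_2+k$ never increases. When it is positive, it decreases with probability bounded away from zero. So (F) holds uniformly for small $\lambda$.

Let $p_n=\Pr\{|Y|=n\}$ in a steady state of $MC_1$, of $MC_2$, or of the network. The quantity $|Y|$ increases only through arrivals. From any state with $|Y|=n\ge1$, it falls to $n-1$ within two slots with probability bounded away from zero. Equating the crossing rates between $\{|Y|<n\}$ and $\{|Y|\ge n\}$ gives $p_n\le B_1(\lambda p_{n-1}+\lambda^2p_{n-2})$, with $p_{-1}=0$. Hence

$$p_n\le(B_2\lambda)^n. \tag{11}$$

Let $\pi=\pi_1$. Up to $O(\lambda^2)$, the balance equations at $|Y|=1$ give

$$g_1\pi(1,0,0)=\lambda_1,\qquad g_2\pi(0,1,0)=q\,\pi(0,0,1)=\lambda_2 .$$

Up to $O(\lambda^3)$, those at $|Y|=2$ then give

$$\begin{aligned}
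g_2\,\pi(0,2,0)&=\lambda_2^2(1-g_2)/g_2,\\
(g_2+q-g_2q)\,\pi(0,1,1)&=g_2\pi(0,2,0)+\lambda_2^2/q,\\
(g_1+g_2-2g_1g_2)\,\pi(1,1,0)&=\lambda_1\lambda_2(1/g_1+1/g_2-1),\\
(g_1+q-2g_1q)\,\pi(1,0,1)&=g_2(1-g_1)\pi(1,1,0)+\lambda_1\lambda_2/q .
\end{aligned}$$

To the same accuracy, $qg_2\pi(0,1,1)=\lambda_2^2$ and $qg_1\pi(1,0,1)=(1+C_1)\lambda_1\lambda_2$. By (2) and (11),

$$\delta_1=(1+C_1)\lambda_1\lambda_2-\lambda_2^2+O(\lambda^3). \tag{12}$$

Therefore

$$\lambda_1-\lambda_2-\delta_1=(\lambda_1-\lambda_2)(1+O(\lambda))-C_1\lambda^2+O(\lambda^3).$$

The same holds with the indices interchanged, and Lemma 1 gives (a).

(b) A transmission of R can fail only when $|Y|\ge2$, so (11) gives the formula for $P$.

For the delay we use the function $H=Z-h_i(Y)$ of Appendix A, whose bounds are now uniform in $\lambda$. If $|y|=1$, then $h_i(y)=O(\lambda)$. Indeed, $\zeta$ vanishes until a packet arrives, an arrival occurs before $Y$ reaches $0$ with probability $O(\lambda)$, and $\delta_i=O(\lambda^2)$.

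Write the one-slot increment of $H$ as $\Delta H=\xi_1-\xi_2+\Xi$, and let $Y'$ be the next value of $Y$. Then $\Xi=0$ if $Y=Y'=0$, and $\Xi=O(\lambda)$ if $\max(|Y|,|Y'|)=1$. In all cases $\Xi=O(1+|Y|)$. By (11), $\mathrm E[(1+|Y|)|\Xi|]=O(\lambda^2)$ in steady state. Consequently

$$\mathrm E(\Delta H)^2=2\lambda+O(\lambda^2),\qquad \mathrm E[H\Delta H;\,|D|\le1]=O(\lambda^2).$$

On $|D|\ge2$ the drift of $H$ is $-\delta_1\operatorname{sgn}D$. Since $\mathrm EH^2$ is finite, stationarity gives

$$0=2\,\mathrm E[H\Delta H]+\mathrm E(\Delta H)^2=-2\delta_1\big(\mathrm E|D|+O(1)\big)+2\lambda+O(\lambda^2).$$

By (12), $\mathrm E|D|=1/(C_1\lambda)+O(1)$, where now $C_1=3gq/[2(g+q-2gq)]$. The network holds $|D|+l_1+l_2+2k$ packets, and Little's theorem with arrival rate $2\lambda$ gives $T$. ∎

Table 1 evaluates (10). Its first two rows use the transmission probabilities of Figs. 15 and 17 of [1].

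Table 1. The coefficients of the cusp

| $g_1$ | $g_2$ | $q$ | $C_1$ | $C_2$ |
|---|---|---|---|---|
| 0.5 | 0.5 | 0.7 | 1.050 | 1.050 |
| 0.2 | 0.1 | 0.9 | 0.318 | 0.186 |
| $\sqrt2-1$ | $\sqrt2-1$ | 1 | 1.061 | 1.061 |

For any fixed positive $q_1,q_2$, all sufficiently small rate pairs are stable, because $2l_1+2l_2+k_1+k_2$ then has uniformly negative drift outside the empty state. So the enlargement of the stability region observed in [1] does not continue down to $q_1=q_2=0$. Near the origin, only the cusp remains.

## VII. CONCLUSION

Collisions with unsaturated half-duplex end nodes act as a restoring force on the difference between the relay's two buffers. With symmetric end nodes and $q=1$, this force keeps pure coding stable at every load below $g(1-g)/(1+g)$. With $g=\sqrt2-1$, this covers every load below $3-2\sqrt2$ packets per slot in each direction. In light traffic the force is present for all transmission probabilities, but it tolerates only a second-order mismatch of the rates. We have not decided the critical case $\lambda=\lambda^*(g)$, or the sign of $\delta_i$ for general parameters at higher loads.

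## APPENDIX A

We prove Lemma 1. We use Foster's criterion in the following form [13]. Suppose that a nonnegative function on an irreducible countable chain has drift at most $B-f$, where $f\ge0$ has finite sublevel sets. Then the chain is positive recurrent, and $f$ has finite stationary mean.

Assume (F). The increments of each $W$ are bounded. Hence, for small $\gamma>0$, the function $\Gamma(Y)=\sum_We^{\gamma W}$ satisfies

$$\mathrm E[\Gamma(Y')\mid\text{current state}]\le\alpha\Gamma(Y)+B,\qquad\alpha<1, \tag{13}$$

in the network and in both $MC_i$. The state $0$ of $MC_i$ is accessible from everywhere, so $\pi_i$ exists and is unique. By Jensen's inequality, $\log\Gamma$ has uniformly negative drift outside a finite set. The hitting time $\tau$ of $0$ from $y$ therefore has mean $O(1+|y|)$.

The drift of a form $W$ depends only on the sign of $D$ and on which coordinates of $Y$ vanish, and it is a polynomial in the parameters. Thus (F) is an open condition, and (13) holds locally uniformly. The laws $\pi_i$ are then locally tight, and their limit points are stationary for the limiting parameters. By uniqueness, $\pi_i$ and $\delta_i$ are continuous.

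In $MC_i$, define

$$h_i(y)=\mathrm E_y\sum_{t<\tau}\big(\zeta(Y_t)-\mathrm E_{\pi_i}\zeta\big),\qquad h_i(0)=0 .$$

Then $h_i(y)=O(1+|y|)$, and the drift of $h_i$ in $MC_i$ is $\mathrm E_{\pi_i}\zeta-\zeta$. Put $H=Z-h_1(Y)$ if $D\ge0$, and $H=Z-h_2(Y)$ if $D<0$. Both $H-D$ and the increments of $H$ are $O(1+|Y|)$. Since $D$ changes by at most one per slot, the drift of $H$ equals $\lambda_1-\lambda_2-\delta_1$ on $D\ge2$, and $\lambda_1-\lambda_2+\delta_2$ on $D\le-2$.

Assume (3) and fix $n\ge1$. By the binomial expansion, the drift of $H^{2n}$ is at most

$$-\epsilon|D|^{2n-1}+B'(1+|D|)^{2n-2}(1+|Y|)^{2n}$$

for some $\epsilon>0$. By Young's inequality, this is at most $-\frac\epsilon2|D|^{2n-1}$ plus a polynomial in $|Y|$. As $\Gamma$ grows exponentially, (13) shows that $H^{2n}+\Gamma$ has drift at most $B''-\epsilon'(|D|^{2n-1}+\Gamma)$ with $\epsilon'>0$. This proves stability and the finiteness of all moments.

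Now suppose that $\lambda_1-\lambda_2>\delta_1$. Run $MC_1$ from $Y=0$ and accumulate the increments of $D$. The ergodic theorem gives $(D_t-D_0)/t\to\lambda_1-\lambda_2-\delta_1>0$, so $\inf_t(D_t-D_0)$ is almost surely finite. From the accessible state $(0,n,0,0)$ with $n$ large, the network therefore keeps $D\ge1$ forever with positive probability. The other case is symmetric. ∎

## APPENDIX B

We prove (8), with the notation of Lemma 2 and under its assumptions $\lambda<\lambda^*$ and $\lambda<\bar\lambda^2s$. The joint tail probabilities of $MC_1$ satisfy a linear system that obeys a maximum principle, and we compare them with an explicit subsolution.

*The tail equations.* For $a,b\ge0$, let $u(a,b)$ and $v(a,b)$ be the stationary probabilities of $\{l_1\ge a,\,l_2\ge b,\,k=0\}$ and $\{l_1\ge a,\,l_2\ge b,\,k=1\}$, observed after the transmissions and before the arrivals. At the start of a slot, the corresponding probabilities are $Au$ and $Av$, where

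$$Af(a,b)=\mathrm E f\big((a-\xi_1)^+,(b-\xi_2)^+\big).$$

In particular, $U=Au(1,1)$. We have $(u+v)(0,0)=1$ and

$$gAu(0,b+1)=\lambda(u+v)(0,b)+g^2Au(1,b+1),\qquad b\ge0, \tag{14}$$

$$v(0,b)=\lambda(u+v)(0,b)+gAv(1,b),\qquad b\ge0, \tag{15}$$

$$v(a,b)=sAu(a,b+1)+gAv(a,b),\qquad a\ge1,\ b\ge0, \tag{16}$$

$$u(a,b)=(1-2s)Au(a,b)+sAu(a+1,b)+(1-g)Av(a,b),\qquad a,b\ge1. \tag{17}$$

Equation (14) is level crossing at node 2: departures that leave at least $b$ packets are as frequent as arrivals that find at least $b$. It also holds with the two coordinates interchanged, and we regard that version as part of (14). The other equations list the transitions of one slot, and (15) uses (14) for the successes of node 2.

*A subsolution.* Define

$$\sigma=\frac dg-r,\qquad \mu=\frac\lambda\theta=\frac{gr}{d},\qquad m=\frac\theta\sigma,\qquad \varepsilon=1-\frac1m=\mu(1-\sigma)=g(1-d)-r .$$

Then $\theta=\bar\lambda\sigma+\lambda$, the numbers $\sigma,\mu,\varepsilon$ lie in $(0,1)$, and $m\ge1+\varepsilon$. Let $\phi>0$ be the solution of

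$$\phi=1-\mu+g(1-\mu)^2(1+\phi). \tag{18}$$

Put $\tilde u(a,b)=\sigma^{a+b}$ and $\tilde v(a,b)=c\,\beta(a,b)\,\sigma^{a+b}$, where

$$\beta(a,b)=\begin{cases}1,&a=0,\\ 1+\varepsilon,&a\ge1,\ b=0,\\ 1+\varepsilon(1+g+g\phi),&a,b\ge1.\end{cases}$$

We claim that $(\tilde u,\tilde v)$ satisfies (14)–(17) with $\le$ in place of $=$.

The operator $A$ multiplies $\tilde u$ by $m$ for each positive coordinate. Also $A\tilde v=c\bar\beta A\tilde u$, where $\bar\beta$ is the mean of $\beta$ after each positive coordinate is independently lowered by one with probability $\mu$. Since $\beta$ is nondecreasing, $\bar\beta\ge1$ everywhere. For $a,b\ge1$, (18) gives $\bar\beta(a,b)\ge\bar\beta(1,1)=1+\varepsilon\phi$.

The inequalities (14) and (15) now follow from $g\theta=c$ and $c(1-c)=\lambda(1+c)$. In (16), the right side divided by $c\sigma^{a+b}$ is at least $m$ if $b=0$, and at least $(1-g)m+gm^2(1+\varepsilon\phi)$ if $b\ge1$. In both cases it is at least $\beta(a,b)$.

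For (17) it suffices that

$$(1-\varepsilon)^2\le1-s(2-\sigma-\theta)+s\theta\varepsilon\phi .$$

We have $s(2-\sigma-\theta)=\varepsilon(1-g)(2+r)/(1-d)$ and $s\theta=(1-g)d\bar\lambda$. After division by $\varepsilon$, the requirement becomes

$$\frac{2+r}{1-d}(g-d)+(1-g)d\bar\lambda\phi\ \ge\ (g-d)+(1-g)d .$$

Let $\rho=g/d>1$. Since $(2+r)/(1-d)\ge2$, it is enough to show

$$1-\bar\lambda\phi\le\rho-1. \tag{19}$$

This is clear for $\rho\ge2$. For $1<\rho<2$ we use two estimates.

First, $r(1+r)<1/4$ gives $r<0.21$, so $2(1-2r)^2\ge(1-r)^2$. The function $\rho(1-\rho r)^2$ is log-concave, and hence it is at least $(1-r)^2$ on $[1,2]$.

Second, (7) gives $d\ge r+2r^2$, so $d=r(1+r)/(1-d)\ge r/(1-2r)$. Since $(1-r)^2(2+r)\ge2(1-2r)$, we obtain $d(1-r)^2\ge2r/(2+r)$.

Using these estimates in (18), with $\mu=\rho r$ and $g=\rho d$, we find

$$1+\phi=\frac{2-\rho r}{1-d\rho(1-\rho r)^2}\ \ge\ (2+r)\frac{2-\rho r}{2-r}\ \ge\ 2+r-(\rho-1).$$

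As $\bar\lambda(1+r)=1$, this proves (19) and the claim.

*The maximum principle.* Let $\hat u=\tilde u/(1+c)-u$ and $\hat v=\tilde v/(1+c)-v$. These functions satisfy (14)–(17) with $\le$ and tend to zero as $a+b\to\infty$. Also $(\hat u+\hat v)(0,0)=0$. Let $\kappa\ge0$ be the supremum of all values of $\hat v/g$ and of the values of $\hat u$ outside the origin.

Inequality (14) with $b=0$ gives $A\hat u(0,1)\le gA\hat u(1,1)$. Moreover,

$$A\hat u(1,1)=\bar\lambda^2\hat u(1,1)+\lambda\bar\lambda\hat u(1,0)+\lambda A\hat u(0,1),$$

so $(1-g\lambda)A\hat u(1,1)\le\bar\lambda\kappa$. At the other points with $a,b\ge1$, the average $A\hat u$ does not involve the origin. Hence

$$A\hat u(a,b)\le\kappa\qquad\text{for all }a,b\ge1. \tag{20}$$

Suppose that $\kappa>0$, so that the supremum is attained. The assumption $\lambda<\lambda^*$ reads $\lambda(1+g)+g^2<g$. Thus (15) gives $\hat v(0,b)<g\kappa$ for every $b$. Likewise, (14) gives

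$$g\bar\lambda\,\hat u(0,b+1)\le\lambda\big[(1-g)\hat u(0,b)+\hat v(0,b)\big]+g^2\kappa\le(\lambda+g^2)\kappa<g\bar\lambda\kappa ,$$

where for $b=0$ the bracket equals $g\hat v(0,0)$. The same bound holds on the other axis.

The supremum must therefore be attained by $\hat v(a,b)/g$ with $a\ge1$, or by $\hat u(a,b)$ with $a,b\ge1$. In either case, (16) or (17) together with (20) forces $A\hat v(a,b)=g\kappa$, and hence $\hat v(a-1,b)=g\kappa$. Repeating this step leads to $\hat v(0,b)=g\kappa$, a contradiction.

Thus $\kappa=0$, and (20) gives $U=Au(1,1)\ge A\tilde u(1,1)/(1+c)=\theta^2/(1+c)$. ∎
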